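# Gap Guided Sharpness-Aware Training Converges Below the Radius Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem for GSAM (Zhuang et al., 2022) requires the perturbation radius $\rho$ to decay as fast as the learning rate. At a constant radius, existing nonconvex analyses stop at a squared gradient of order $\rho^2$. That is also the squared size of the gradient of the surrogate gap $h$, so these bounds cannot tell whether the gap is being minimized.

We go below this floor. With a fixed batch size and ascent weight $\alpha$, unmodified GSAM approaches stationarity of $f_p+\alpha h$, where $f_p$ is the perturbed loss, at rate $O(T^{-1/2})$. The floor due to its ascent step is $\Theta(\alpha^2L^2\rho^2/r)$ in the worst case, where $L$ is the smoothness constant and $r$ is the effective rank of the normalized mini-batch gradients. Carrying the projected-out component to the next step removes this floor for every $r>1$. This costs no extra gradients, and every ascent step remains orthogonal. Finally, we find the exact asymptotic difference between the gaps of GSAM and SAM under the original schedule. It favors GSAM at large effective rank and can favor SAM otherwise.

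## 1 Introduction

Sharpness-Aware Minimization (SAM; Foret et al., 2021) replaces a loss $f$ by a perturbed loss $f_p$, the worst loss within radius $\rho$. Zhuang et al. (2022), cited below as [Z], proposed to reduce the surrogate gap $h=f_p-f$ as well. Their method, GSAM, adds an ascent step of weight $\alpha$ orthogonal to the SAM gradient. Their convergence theorem [Z, Thm. 5.1] bounds the average squared gradients of $f$ and $f_p$ by $O(\log T/\sqrt T)$. It assumes bounded gradients, and a learning rate and radius that both decay as $t^{-1/2}$.

Later work on SAM allowed weaker noise conditions (Oikonomou & Loizou, 2025) and a constant radius (Si & Yun, 2023). Harada & Iiduka (2024) analyzed GSAM with increasing batch sizes or decaying learning rates. At a constant radius, the bound on $\|\nabla f\|^2$ acquires a floor of order $L^2\rho^2$, which Si and Yun proved unavoidable. Since $\|\nabla h\|\le L\rho$ everywhere, a guarantee of this accuracy does not distinguish minimizing $f+h$ from minimizing $f-h$.

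A finer guarantee needs the right objective. The ascent step is orthogonal to one mini-batch gradient. When mini-batch gradients point in many directions, this constraint has little effect on the mean update, and GSAM follows the gradient of $f_p+\alpha h$. Our contributions are these:

- We strengthen [Z, Thm. 5.1] to arbitrary nonincreasing radii and unbounded gradients. The floor of the ascent step is divided by the effective rank (Theorem 3), and this is tight (Theorem 4).
- We remove that floor by error feedback (Theorem 5). This gives convergence at rate $O(T^{-1/2})$ with a gap penalty that does not vanish (Corollary 6).
- We replace the per-step estimate of the gap in [Z, Thm. 5.3] by a comparison of the actual trajectories (Theorem 7 and Corollary 8).

## 2 Preliminaries

### 2.1 Notations

- $\ell$: a random mini-batch loss on $\mathbb R^k$, with $f=\mathbb E\ell$. Step $t$ uses an independent copy $\ell_t$, and $\mathbb E_t$ conditions on the past.
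- $\hat a=a/\|a\|$, with $\hat 0=0$. We omit the numerical safeguard in the denominator.
- $g=\nabla\ell(w)$ and $p=\nabla\ell(w+\rho\hat g)$: the two gradients of a step. $P=\hat p\hat p^\top$ is the projection onto $p$.
- $h(w)=\mathbb E\max_{\|\delta\|\le\rho}[\ell(w+\delta)-\ell(w)]$: the surrogate gap. The maximum is taken per batch, matching the per-example formula in [Z, Cor. 5.2.1].
- $f_p=f+h$ and $F=f_p+\alpha h$, where $\alpha\ge0$.
- $\|\partial F(w)\|$: the *largest* norm of a subgradient of $F$ at $w$.
- $\Gamma=(1+\alpha)L\rho$, and $\mathcal N=\{w:\|\nabla f(w)\|\le20\Gamma\}$ is the nearly stationary set.
- $C$: an absolute constant.

Throughout, $f$ is bounded below, every $\ell$ has an $L$-Lipschitz gradient, and
$$\mathbb E\|\nabla\ell(w)\|^2\le\sigma^2+B\|\nabla f(w)\|^2,\qquad B\ge1 .$$
The last condition covers bounded gradients and bounded variance. Smoothness of each batch loss is standard for SAM, although [Z] state smoothness only for $f$.

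Let $M$ be a Lipschitz constant of all the Hessians $\nabla^2\ell$, with $M=\infty$ if there is none, and put $L_h=\min(2L,M\rho)$.

### 2.2 Gap guided sharpness-aware minimization

GSAM performs the update
$$w_{t+1}=w_t-\eta_td_t,\qquad d_t=p_t-\alpha(I-P_t)g_t .\tag{1}$$
SAM is the case $\alpha=0$.

## 3 On mini-batches, the ascent step reweights the gap

Two numbers describe the gradients near stationarity:
$$\frac1r=\sup_{w\in\mathcal N}\big\|\mathbb E\,\hat p\hat p^\top\big\|_{\rm op},\qquad \vartheta=\sup_{w\in\mathcal N}\mathbb E\min\Big(1,\frac{L\rho}{\|g\|}\Big).$$
We call $r$ the effective rank. These definitions impose no assumption, since always $r\ge1$ and $\vartheta\le1$.

For example, suppose that $\|g\|\ge c\ge2L\rho$ and $\operatorname{Cov}(g)\preceq\tau^2I$ on $\mathcal N$. Then $\|p\|\ge c/2$, and $\mathbb E\langle p,v\rangle^2\le(\tau+21\Gamma)^2$ for unit vectors $v$. Hence
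$$r\ge\frac{c^2}{4(\tau+21\Gamma)^2},\qquad \vartheta\le\frac{L\rho}{c}.\tag{2}$$

### 3.1 The projection has a small mean

Let $V(w)=\mathbb E[(1+\alpha)p-\alpha g]$.

**Lemma 1.** The GSAM direction satisfies $\|d-g\|\le\Gamma$ and
$$d=(1+\alpha)p-\alpha g-\alpha P(p-g).$$
Moreover, $\|\mathbb Ed-V(w)\|\le\alpha L\rho\,\|\mathbb EP\|_{\rm op}^{1/2}$, which is at most $\alpha L\rho/\sqrt r$ on $\mathcal N$.

### 3.2 The rest of the update follows $F$

The analysis in [Z] treats $p$ as a gradient of the perturbed loss. To cover this case, we say that we are in the *exact setting* if two things hold at every $w\in\mathcal N$: almost surely $\|g\|\ge5L\rho$, and $p$ is evaluated at the maximizer of $\ell$ over the ball of radius $\rho$ around $w$. That maximizer is computable, because it is the fixed point of the $\frac12$-contraction $\delta\mapsto\rho\nabla\ell(w+\delta)/\|\nabla\ell(w+\delta)\|$. Unless the exact setting is named, $p$ is the usual one-step gradient.

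**Lemma 2.** Let $K\ge L+(1+\alpha)(L_h+2L\vartheta)$ and $\varepsilon=2\Gamma\vartheta$. The value $K=(5+4\alpha)L$ is always admissible.

1. $h$ is $L\rho$-Lipschitz and $L_h$-weakly convex. Hence $F$ is $K$-weakly convex, and $\|\zeta-\nabla f(y)\|\le\Gamma$ for every $\zeta\in\partial F(y)$.
2. For $w\in\mathcal N$, any $y$, and $\zeta\in\partial F(y)$,
$$\|\zeta-V(w)\|\le K\|y-w\|+\varepsilon .$$
3. In the exact setting, part 2 holds with $K=(5+4\alpha)L$ and $\varepsilon=0$.

All proofs are in Appendix A.

## 4 GSAM with error feedback

By Lemma 1, the bias of GSAM relative to $V$ comes from discarding $P(p-g)$. Later batches have other gradient directions, so the discarded vector can be stored and applied then. This is the error feedback idea from compressed optimization (Seide et al., 2014; Stich et al., 2018).

**Algorithm (GSAM-EF).** Set $e_1=0$. At step $t$, compute $g_t$ and $p_t$ as in GSAM, and put
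$$\begin{aligned}q_t&=\beta e_t+\alpha\eta\,(p_t-g_t),\\ w_{t+1}&=w_t-\eta p_t-(I-P_t)q_t,\\ e_{t+1}&=P_tq_t .\end{aligned}$$

The choice $\beta=0$ is exactly (1). For every $\beta$, the correction to the SAM step is orthogonal to $p_t$. The only added cost is one stored vector and its update.

## 5 Theoretical properties of GSAM

### 5.1 Convergence during training

A subscript $t$ on $F,h,\Gamma,r,\vartheta$ refers to the radius $\rho_t$. Put $\Delta=F_1(w_1)-\inf f$ and $\bar\sigma=\sigma+4\sqrt B\,\Gamma_1$.

**Theorem 3 (GSAM at any radius).** Let $\rho_t$ be nonincreasing, let $K$ be admissible for every $\rho_t$, and let $\eta_t\le1/(64BK)$. Then GSAM satisfies
$$\sum_{t=1}^T\eta_t\,\mathbb E\|\partial F_t(w_t)\|^2\le C\Big[\Delta+K\bar\sigma^2\sum_{t=1}^T\eta_t^2+\sum_{t=1}^T\eta_tL^2\rho_t^2\Big(\frac{\alpha^2}{r_t}+(1+\alpha)^2\vartheta_t^2\Big)\Big].$$
In particular, for a constant radius and $\eta_t=\eta_0/\sqrt T$,
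$$\frac1T\sum_{t=1}^T\mathbb E\|\partial F(w_t)\|^2\le O(T^{-1/2})+CL^2\rho^2\Big(\frac{\alpha^2}{r}+(1+\alpha)^2\vartheta^2\Big).\tag{3}$$
In the exact setting, with $K=(5+4\alpha)L$, the $\vartheta$ terms are absent.

This contains both bounds of [Z, Thm. 5.1]. For $\eta_t=\eta_0/\sqrt t$ and $\rho_t=\rho_0/\sqrt t$, the right side of the first inequality is $O(\log T)$, and the gradients of $f$ and $f_p$ lie within $\Gamma_t$ of $\partial F_t$. Finitely many initial steps that violate the step size bound change only the constant.

At a constant radius, the theorem also identifies those two gradients. Up to the mean-square error (3),
$$\nabla f(w_t)\approx-(1+\alpha)\nabla h(w_t),\qquad\nabla f_p(w_t)\approx-\alpha\nabla h(w_t).$$
Under (2), the floor in (3) is at most $C\Gamma^2(\tau^2+\Gamma^2)/c^2$. If the noise is spread over $n$ directions, so that $c^2\asymp n\tau^2$, and if $\Gamma\lesssim\tau$, this is smaller than the usual floor $\Gamma^2$ by a factor of order $n$.

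**Theorem 4 (Both terms are needed).** Fix $L,\rho,\eta_0>0$. Let $\mathcal E$ be the lower limit, as $T\to\infty$, of the left side of (3).

1. For every $\alpha>0$ and integer $r\ge1$, there is a problem with effective rank $r$ and arbitrarily small $\vartheta$ on which $\mathcal E\ge\alpha^2L^2\rho^2/(9r)$. This problem is also in the exact setting.
2. For $\alpha=0$ and every $\theta\in(0,\frac12]$, there is a problem with $\theta\le\vartheta\le2\theta$ on which $\mathcal E\ge L^2\rho^2\vartheta^2/16$.

In part 1, $g$ and $p$ are always parallel. No rescaling of the ascent step can therefore help, but memory can.

**Theorem 5 (Error feedback removes the floor of the ascent step).** Fix $\rho,\alpha>0$, suppose that $r>1$, and put $\kappa=1-r^{-1/2}$. Let $\eta K\le\min\{1/(64B),\kappa\}$ and $\beta=1-\eta K$. Then GSAM-EF satisfies
$$\frac1T\sum_{t=1}^T\mathbb E\|\partial F(w_t)\|^2\le C\Big[\frac{\Delta}{\eta T}+\eta K\bar\sigma^2+\frac{\eta^2K^2\Gamma^2}{\kappa^2}+\Gamma^2\vartheta^2\Big].$$
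In the exact setting, with $K=(5+4\alpha)L$, the last term is absent.

If $\mathbb E[1/\|g\|]\le1/c$ on $\mathcal N$, the remaining floor is $O(\rho^4)$ for fixed $\alpha$. It disappears in the following two cases.

**Corollary 6 (No floor).** With $\eta=\eta_0/\sqrt T$, the bound of Theorem 5 is $O(T^{-1/2})$ in each of these cases.

1. We are in the exact setting, $r>1$, and $\rho,\alpha$ are constants.
2. We use the one-step gradient with $\rho=T^{-1/4}$ and $(1+\alpha)\rho=\lambda$ for a constant $\lambda>0$. Here we assume $M<\infty$, $\mathbb E[1/\|g\|]\le1/c$ on $\mathcal N$, and $r$ bounded away from 1 uniformly in $T$.

In the second case, $F=f+\lambda h/\rho$ is within $\lambda L\rho/2$ of $f+\lambda\,\mathbb E\|\nabla\ell\|$. The penalty thus keeps its full strength, at two gradient evaluations per step.

### 5.2 Surrogate gap of GSAM

The estimate in [Z, Thm. 5.3] sums first-order changes of the gap along a single run. It does not compare the points reached by the two methods. Its positive lower bound also fails whenever $g\parallel p$, for example for $\ell(w)=\frac12\|w-\xi\|^2$.

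That theorem assumes that all Hessian eigenvalues have absolute value at least some $\mu>0$. For a $C^2$ function that is bounded below, this means $\mu$-strong convexity. Indeed, at a minimizer of $f+\frac\mu4\|w\|^2$ the least eigenvalue of $\nabla^2f$ is at least $-\mu/2$, hence at least $\mu$, and it varies continuously.

Let $w^*$ minimize $f$. Write $H=\nabla^2\ell(w^*)$ and $u=\nabla\ell(w^*)/\|\nabla\ell(w^*)\|$, and define
$$A=\mathbb EH,\qquad s=\mathbb E[Hu],\qquad s_\parallel=\mathbb E[(u^\top Hu)u],\qquad 1/r_*=\|\mathbb Euu^\top\|_{\rm op}.$$

**Theorem 7 (Exact comparison with SAM).** Let $f$ be $\mu$-strongly convex, let every $\ell$ be $C^2$, and let $\nabla\ell(w^*)\ne0$ almost surely. Run SAM and GSAM on the same batches with $\eta_t=\eta_0/\sqrt t$ and $\rho_t=\rho_0/\sqrt t$. Then, in $L^1$,
$$\frac{h_t(w_t^{\rm SAM})-h_t(w_t^{\rm GSAM})}{\rho_t^2}\ \longrightarrow\ \alpha\,s^\top A^{-1}(s-s_\parallel).\tag{4}$$
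With $a^2=s^\top A^{-1}s$, the limit is within $\alpha aL/\sqrt{\mu r_*}$ of $\alpha a^2$. For $\alpha>0$, it is therefore positive whenever $\mu a^2r_*>L^2$.

The limit can be negative (Section 6). With error feedback, a large effective rank is no longer needed.

**Corollary 8.** In case 1 of Corollary 6, suppose that $f$ is $\mu$-strongly convex with $\mu>(1+\alpha)L_h$, and let $\bar w$ minimize $f_p$. Then
$$\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\big[h(w_t^{\rm SAM})-h(w_t^{\rm EF})\big]\ \ge\ \frac{\alpha\|\nabla h(\bar w)\|^2}{2K}.$$

## 6 Examples

**A large effective rank with a large gap gradient.** On $\mathbb R\times\mathbb R^n$, take
$$\ell(x,y)=\tfrac L4(x^2+\|y\|^2)\pm(c+\tfrac L2x)\,y_i ,$$
where $c>0$ and the index $i$ and the sign are uniform. Then $w^*=0$, $u=\pm e_i$, and $Hu=\frac L2(u+e_x)$. Hence $r_*=n$, $\|s\|=L/2$, and $s_\parallel=0$. The limit (4) equals $\alpha L/2$ for every $n$, so the gap gradient need not shrink as the effective rank grows.

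**GSAM can end with a larger gap than SAM.** On $\mathbb R^2$, let $\ell(w)=\frac12w^\top Hw+u^\top w$, with $(u,H)$ uniform over the four pairs
$$\big(e_1,\operatorname{diag}(3,2)\big),\qquad\big(-e_1,\operatorname{diag}(1,2)\big),\qquad\Big(\pm e_2,\begin{pmatrix}2&\mp\frac12\\\mp\frac12&2\end{pmatrix}\Big).$$
Then $A=2I$, $s=e_1/4$, and $s_\parallel=e_1/2$, so the limit (4) is $-\alpha/32$. Every batch loss is strongly convex, so the iterates and observed gradients are bounded, as [Z] assume.

## 7 Conclusion

Mini-batch GSAM approaches stationarity of $f_p+\alpha h$, and the effective rank of its gradients determines the worst-case error of the ascent step. Error feedback removes this error while preserving orthogonality. These gains concern the accuracy reachable at a given radius; the rate $T^{-1/2}$ is the usual one. They require gradient noise in more than one direction. For full-batch training, Theorem 3 gives only the familiar order $\rho^2$.

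## References

- S. Adly, B. K. Le. Stationarity floors and vanishing perturbations in sharpness-aware minimization. arXiv:2608.06692, 2026.
- M. Andriushchenko, N. Flammarion. Towards understanding sharpness-aware minimization. ICML, 2022.
- E. M. Compagnoni et al. An SDE for modeling SAM: theory and insights. ICML, 2023.
- D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.
- P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.
- H. Harada, H. Iiduka. Convergence of sharpness-aware minimization algorithms using increasing batch size and decaying learning rate. arXiv:2409.09984, 2024.
- S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.
- P. D. Khanh, H.-C. Luong, B. Mordukhovich, D. B. Tran. Fundamental convergence analysis of sharpness-aware minimization. arXiv:2401.08060, 2024.
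- D. Oikonomou, N. Loizou. Sharpness-aware minimization: general analysis and improved rates. arXiv:2503.02225, 2025.
- F. Seide et al. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.
- D. Si, C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. NeurIPS, 2023.
- S. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.
- K. Wen, T. Ma, Z. Li. How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729, 2022.
- Y. Yue et al. Sharpness-aware minimization revisited: weighted sharpness as a regularization term. KDD, 2023.
- Y. Zhao, H. Zhang, X. Hu. Penalizing gradient norm for efficiently improving generalization in deep learning. ICML, 2022.
- [Z] J. Zhuang et al. Surrogate gap minimization improves sharpness-aware training. ICLR, 2022. arXiv:2203.08065.

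## Appendix A Proofs

### A.1 Proof of Lemma 1

Since $(I-P)p=0$, we have $d=p+\alpha(I-P)(p-g)$. This gives the identity. Smoothness gives $\|p-g\|\le L\rho$, and hence $\|d-g\|\le\Gamma$. For a unit vector $v$, Cauchy–Schwarz gives
$$\langle v,\mathbb EP(p-g)\rangle=\mathbb E\big[\langle v,\hat p\rangle\langle\hat p,p-g\rangle\big]\le L\rho\,(v^\top\mathbb EP\,v)^{1/2}.\qquad\square$$

### A.2 Proof of Lemma 2

For $\|\delta\|\le\rho$, the gradient of $y\mapsto\ell(y+\delta)-\ell(y)$ has norm at most $L\rho$ and is $L_h$-Lipschitz. Lipschitz continuity and weak convexity of a function pass to maxima and expectations. This proves part 1.

By weak convexity, $\zeta\in\partial F(y)$ implies $\langle\zeta,v\rangle\le F'(y;v)$ for all $v$. Danskin's theorem and dominated convergence give
$$h'(y;v)=\mathbb E\max_{\delta^*}\,\langle\nabla\ell(y+\delta^*)-\nabla\ell(y),v\rangle,\tag{5}$$
where $\delta^*$ ranges over the maximizers of $\ell(y+\cdot)$ on the ball.

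At such a maximizer, either $\nabla\ell(y+\delta^*)=0$, or $\delta^*$ is this gradient rescaled to length $\rho$. In both cases, for every vector $b\ne0$,
$$\|\delta^*-\rho\hat b\|\le2\rho\,\|\nabla\ell(y+\delta^*)-b\|/\|b\| .\tag{6}$$

Let $g,p$ be the gradients computed at $w$, and put $R=\|y-w\|$. Combining (6) for $b=g$ with the trivial bound $2\rho$,
$$\|\delta^*-\rho\hat g\|\le2\rho\min\Big(1,\frac{L(\rho+R)}{\|g\|}\Big)\le2(\rho+R)\min\Big(1,\frac{L\rho}{\|g\|}\Big).$$
Adding and subtracting $\nabla\ell(w+\delta^*)$ gives
$$\|\nabla\ell(y+\delta^*)-\nabla\ell(y)-(p-g)\|\le L_hR+L\|\delta^*-\rho\hat g\| .\tag{7}$$
Now $V(w)=\nabla f(w)+(1+\alpha)\mathbb E(p-g)$. By (5) and (7), for $w\in\mathcal N$ and unit $v$,
$$\langle\zeta-V(w),v\rangle\le LR+(1+\alpha)\big(L_hR+2L\vartheta(\rho+R)\big)\le KR+\varepsilon .$$
This proves part 2.

In the exact setting, $\|p\|\ge4L\rho$, and the maximizer at $w$ is $\delta=\rho\hat p$. Taking $b=p$ in (6) gives $\|\delta^*-\delta\|\le\frac12(R+\|\delta^*-\delta\|)$, so $\|\delta^*-\delta\|\le R$. Inequality (7), with $\delta$ in place of $\rho\hat g$, then proves part 3. $\square$

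### A.3 A descent estimate for both algorithms

We use the Moreau envelope as a potential, following Davis & Drusvyatskiy (2019). Suppose that $z_1=w_1$ and $z_{t+1}=z_t-\eta_tD_t$, and that
$$\|D_t-g_t\|\le2\Gamma_t,\qquad\|\mathbb E_tD_t-V_t(w_t)\|\le\alpha L\rho_t\,y_t,\qquad K\|z_t-w_t\|\le\alpha L\rho_t\,y_t,\tag{8}$$
where $y_t\in[0,1]$ is determined by the past. Define
$$\Phi_t(z)=\min_{z'}\big[F_t(z')+4K\|z'-z\|^2\big].$$
By weak convexity, the minimizer $z_t'$ for $z=z_t$ is unique. The vector $G_t=8K(z_t-z_t')$ belongs to $\partial F_t(z_t')$. Put
$$x_t=(\varepsilon_t+2\alpha L\rho_t\,y_t)\,\mathbf 1\{w_t\in\mathcal N_t\}.$$

**Step 1: the mean update is close to $G_t$.** We drop the index $t$. By (8), $K\|z'-w\|\le\|G\|/8+\alpha L\rho y$. Lemma 2(1) then gives
$$\|G-\nabla f(w)\|\le\|G\|/8+2\Gamma .\tag{9}$$

If $w\notin\mathcal N$, then (9) forces $\|G\|\ge16\Gamma$. It follows that $\|G-\mathbb E_tD\|\le\|G\|/8+4\Gamma\le\frac38\|G\|$, and that $\|\partial F(w)\|\le\frac98\|G\|+3\Gamma\le2\|G\|$.

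If $w\in\mathcal N$, Lemma 2(2) gives $\|G-V(w)\|\le\|G\|/8+\alpha L\rho y+\varepsilon$ and $\|\partial F(w)\|\le\|V(w)\|+\varepsilon$.

In both cases,
$$\|G-\mathbb E_tD\|\le\tfrac38\|G\|+x,\qquad\|\partial F(w)\|\le2\|G\|+2x .\tag{10}$$

**Step 2: descent.** The first bound in (10) gives
$$\langle G,\mathbb E_tD\rangle\ge\tfrac58\|G\|^2-x\|G\|\ge\tfrac12\|G\|^2-2x^2 .$$
By (8), (9) and the noise assumption,
$$\mathbb E_t\|D\|^2\le\big(\tfrac98\sqrt B\,\|G\|+\bar\sigma\big)^2\le4B\|G\|^2+2\bar\sigma^2 .$$
The radii are nonincreasing, so $\Phi_{t+1}\le\Phi_t$. Using $z_t'$ as a candidate in $\Phi_t(z_{t+1})$, and $\eta_t\le1/(64BK)$, we get
$$\begin{aligned}\mathbb E_t\Phi_{t+1}(z_{t+1})&\le\Phi_t(z_t)-\eta_t\langle G_t,\mathbb E_tD_t\rangle+4K\eta_t^2\,\mathbb E_t\|D_t\|^2\\&\le\Phi_t(z_t)-\tfrac14\eta_t\|G_t\|^2+2\eta_tx_t^2+8K\bar\sigma^2\eta_t^2 .\end{aligned}$$
Since $\Phi_1(z_1)\le F_1(w_1)$ and $\Phi_t\ge\inf f$, summation gives
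$$\frac14\sum_{t\le T}\eta_t\mathbb E\|G_t\|^2\le\Delta+2\sum_{t\le T}\eta_t\mathbb Ex_t^2+8K\bar\sigma^2\sum_{t\le T}\eta_t^2 .\tag{11}$$

### A.4 Proof of Theorem 3

By Lemma 1, condition (8) holds with $z_t=w_t$, $D_t=d_t$, and $y_t=\|\mathbb E_tP_t\|_{\rm op}^{1/2}$. Then $x_t\le\varepsilon_t+2\alpha L\rho_t/\sqrt{r_t}$. Combine (11) with the second bound in (10). $\square$

### A.5 Proof of Theorem 4

**Part 1.** Work in $\mathbb R^r$, and let $c$ be large. Choose a coordinate $i$ uniformly. With equal probabilities, let $\ell(w)=\frac L2w_i^2+cw_i$ or $\ell(w)=-cw_i$. Then
$$f(w)=\frac{L}{4r}\|w\|^2,\qquad h(w)=\text{const}+\frac{\rho}{2r}\sum_i|Lw_i+c| .$$
The noise assumption holds with $\sigma^2=2c^2$ and $B=4r$.

The set $\mathcal N$ is a ball that does not depend on $c$. For large $c$, the following hold on $\mathcal N$:

- $\|g\|\ge c/2$, so $\vartheta\le2L\rho/c$;
- $w+\rho\hat g$ is the exact maximizer;
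- $\hat p=\pm e_i$, so $\mathbb EP=I/r$;
- $\|\nabla h\|=L\rho/(2\sqrt r)$.

At every point $(I-P)g=0$, so the iterates of GSAM are those of SAM. Theorem 3 with $\alpha=0$ gives
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\|\partial f_p(w_t)\|^2\le CL^4\rho^4/c^2 .$$
On $\mathcal N$, the identity $F=f_p+\alpha h$ gives
$$\|\partial F\|^2\ge\frac{\alpha^2L^2\rho^2}{8r}-\|\partial f_p\|^2 .$$
The same inequality holds outside $\mathcal N$, where $\|\partial F\|\ge19\Gamma$. Average over $t$ and take $c$ large.

**Part 2.** Work on $\mathbb R$. With probability $\theta$, let $\ell(w)=\frac L2(w-\rho/2)_+^2$. Otherwise let $\ell(w)=\frac L2w^2\pm cw$, with a uniform sign.

We have $|f'(w)|\ge L|w|/2$. So the noise assumption holds and $\mathcal N\subset[-40\rho,40\rho]$. For large $c$, it follows that $\theta\le\vartheta\le2\theta$.

For the first loss, $wp\ge0$. For the other two, the average of $p$ is $Lw$ plus a term that is zero or has the sign of $w$. Thus $w\,\mathbb Ep\ge Lw^2/2$, and for small $\eta$,
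$$\mathbb Ew_{t+1}^2\le(1-\eta L/2)\,\mathbb Ew_t^2+O(\eta^2).$$
Hence $\frac1T\sum_{t\le T}\mathbb Ew_t^2\to0$. For $|w|<\rho/2$, we have
$$f_p'(w)=(1-\theta)Lw+\theta L(w+\rho/2),$$
which equals $\theta L\rho/2$ at the origin. Therefore $\mathcal E\ge\theta^2L^2\rho^2/4\ge L^2\rho^2\vartheta^2/16$. $\square$

### A.6 Proof of Theorem 5 and Corollary 6

**Step 1: a virtual iterate.** Put $\gamma=\eta K=1-\beta$, $z_t=w_t-e_t$, and $y_t=K\|e_t\|/(\alpha L\rho)$. The update gives
$$z_{t+1}=w_t-\eta p_t-q_t=z_t-\eta D_t,\qquad D_t=(1+\alpha)p_t-\alpha g_t-Ke_t .$$
Also $y_1=0$ and $y_{t+1}\le(1-\gamma)y_t+\gamma$, so $y_t\le1$. Thus (8) holds.

**Step 2: the memory contracts on $\mathcal N$.** If $w_t\in\mathcal N$, then $\mathbb E_t\|P_te_t\|^2\le\|e_t\|^2/r$. Minkowski's inequality and convexity give
$$\mathbb E_ty_{t+1}^2\le\big((1-\kappa)y_t+\gamma\big)^2\le(1-\kappa)y_t^2+\gamma^2/\kappa .$$
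If $w_t\notin\mathcal N$, convexity gives $y_{t+1}^2\le y_t^2+\gamma$. In this case we also have $\|G_t\|\ge16\Gamma$, by Step 1 of A.3.

Write $S=\sum_{t\le T}\mathbb E\|G_t\|^2$. Summing the two recursions,
$$\kappa\sum_{t\le T}\mathbb E\big[y_t^2\,\mathbf 1\{w_t\in\mathcal N\}\big]\le\frac{T\gamma^2}{\kappa}+\frac{\gamma S}{256\,\Gamma^2}.$$

**Step 3: total bound.** Since $\alpha L\rho\le\Gamma$ and $\gamma\le\kappa$,
$$\sum_{t\le T}\mathbb Ex_t^2\le2T\varepsilon^2+\frac{8T\Gamma^2\gamma^2}{\kappa^2}+\frac S{32}.$$
Insert this in (11) and move the resulting term $\eta S/16$ to the left. This bounds $S$, and hence also $\sum_t\mathbb Ex_t^2$. The theorem follows from (10).

Case 1 of the corollary is immediate. In case 2, $\Gamma=L\lambda$ and $\mathcal N$ do not depend on $T$. We have $\vartheta\le L\rho/c$, so $K=L+\lambda(M+2L^2/c)$ is admissible, and $\Gamma^2\vartheta^2=O(T^{-1/2})$. Finally, smoothness gives $\big|h/\rho-\mathbb E\|g\|\big|\le L\rho/2$, so $\Delta$ is bounded. $\square$

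### A.7 Proof of Theorem 7

We use an elementary fact twice. If $v_t\ge0$ and $v_{t+1}\le(1-c\eta_t)v_t+o(\eta_t)$ with $c>0$, then $v_t\to0$.

**Step 1: both runs converge.** Strong convexity, the noise assumption, and $\|d_t-g_t\|\le\Gamma_t\to0$ give, for large $t$,
$$\mathbb E\|w_{t+1}-w^*\|^2\le(1-\mu\eta_t)\,\mathbb E\|w_t-w^*\|^2+o(\eta_t).$$
So both runs converge to $w^*$ in $L^2$.

**Step 2: their rescaled difference converges.** Let $Y_t=(w_t^{\rm GSAM}-w_t^{\rm SAM})/\rho_t$. Let $H_t$ be the average of $\nabla^2\ell_t$ over the segment joining the two iterates. Let $b_t$ be the value of $(d_t-g_t)/\rho_t$ for GSAM minus its value for SAM. Then
$$Y_{t+1}=\frac{\rho_t}{\rho_{t+1}}\big(Y_t-\eta_t(H_tY_t+b_t)\big).$$
Here $\|H_t\|\le L$, $\mathbb E_tH_t\succeq\mu I$, and $\|b_t\|\le(2+\alpha)L$.

For almost every $\ell$, as $(w,\rho)\to(w^*,0)$,
$$\frac{d-g}{\rho}=\big(I+\alpha(I-P)\big)\frac{p-g}{\rho}\ \longrightarrow\ Hu+\alpha(I-uu^\top)Hu .$$
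By Step 1 and dominated convergence, $\mathbb E_tH_t\to A$ and $\mathbb E_tb_t\to\alpha(s-s_\parallel)$ in probability. Put $Y^*=-\alpha A^{-1}(s-s_\parallel)$. The bounded vectors $m_t=\mathbb E_t[H_tY^*+b_t]$ then tend to zero in $L^2$.

Let $Z_t=Y_t-Y^*$ and $Z_t'=Z_t-\eta_t(H_tY_t+b_t)$. For large $t$,
$$\begin{aligned}\mathbb E_t\|Z_t'\|^2&\le(1-2\mu\eta_t+2L^2\eta_t^2)\|Z_t\|^2+2\eta_t\|Z_t\|\|m_t\|+O(\eta_t^2)\\&\le(1-\mu\eta_t)\|Z_t\|^2+\frac{2\eta_t}{\mu}\|m_t\|^2+O(\eta_t^2).\end{aligned}$$
Since $\rho_t/\rho_{t+1}=1+O(1/t)$, we have $\|Z_{t+1}\|^2\le(1+O(1/t))\|Z_t'\|^2+O(1/t)$. As $1/t=o(\eta_t)$, it follows that $Y_t\to Y^*$ in $L^2$.

**Step 3: the gaps.** Apply (6) with $b=\nabla\ell(w^*)$. As $(y,\rho)\to(w^*,0)$, it shows that $\delta^*/\rho\to u$, uniformly over the maximizers. By (5) and dominated convergence,
$$\sup_{\|v\|=1}\big|h'(y;v)/\rho-\langle s,v\rangle\big|\to0 ,$$
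and this supremum never exceeds $2L$. Integrating along the segment between the two iterates,
$$\frac{h_t(w_t^{\rm SAM})-h_t(w_t^{\rm GSAM})}{\rho_t^2}=-\langle s,Y_t\rangle+\omega_t\|Y_t\|,$$
where $\omega_t$ is bounded and tends to zero in probability. Together with Step 2, this proves (4).

The argument of Lemma 1 gives $\|s_\parallel\|\le L/\sqrt{r_*}$. Hence $|s^\top A^{-1}s_\parallel|\le aL/\sqrt{\mu r_*}$. $\square$

### A.8 Proof of Corollary 8

By Lemma 2(1), both $F$ and $f_p$ are strongly convex. Let $\tilde w$ minimize $F$. By Corollary 6, and by Theorem 3 with $\alpha=0$, the two runs approach $\tilde w$ and $\bar w$ in averaged mean square. Since $h$ is Lipschitz, the limit in the statement equals $h(\bar w)-h(\tilde w)$.

We have $\|\nabla f(\bar w)\|\le L\rho$, so $\bar w\in\mathcal N$. By Lemma 2(3), $F$ is differentiable at $\bar w$, and
$$F(y)\le F(\bar w)+\langle\nabla F(\bar w),y-\bar w\rangle+\tfrac K2\|y-\bar w\|^2 .$$
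Moreover, $\nabla F(\bar w)=\alpha\nabla h(\bar w)$. Minimizing over $y$ and using $f_p(\tilde w)\ge f_p(\bar w)$ gives
$$\alpha\big(h(\bar w)-h(\tilde w)\big)\ge F(\bar w)-F(\tilde w)\ge\frac{\alpha^2\|\nabla h(\bar w)\|^2}{2K}.\qquad\square$$

## Appendix B Related works

Convergence of SAM and its unnormalized variants has also been studied by Andriushchenko & Flammarion (2022), Khanh et al. (2024), and Adly & Le (2026). The lower bounds of Si & Yun (2023) concern the unperturbed loss, so they are consistent with our bounds for $F$. To our knowledge, earlier analyses of GSAM neither identify $F$ as its objective nor show the dependence on effective rank.

Wen et al. (2022) determine the sharpness that SAM reduces near a manifold of minimizers. Compagnoni et al. (2023) obtain the penalty $\rho\,\mathbb E\|\nabla\ell\|$ for SAM from a diffusion model. Explicit linear combinations of $g$ and $p$ were proposed by Zhao et al. (2022) and Yue et al. (2023), and [Z] use the objective $f_p+\lambda h$ as a baseline. Theorems 3 and 5 quantify how closely an orthogonal ascent step follows such a weighted objective.

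The virtual iterate in A.6 is the standard device for analyzing error feedback (Stich et al., 2018; Karimireddy et al., 2019). In our setting, the role of the compressor is played by GSAM's own projection, and it is only required to contract on $\mathcal N$.
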